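# An average-case analysis of the standard criterion for Gram–Schmidt with selective reorthogonalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard criterion repeats a Gram–Schmidt sweep when the norm of a column drops by more than a factor $K$. It works well in practice, although Giraud and Langou showed that it can fail completely. Let $\varepsilon$ be the unit round-off. We prove that, for fixed $K$ and any $m\times n$ matrix, almost all column orders give a loss of orthogonality of at most $e^{O(\log^2 n)}m\varepsilon$, provided the condition number is at most the reciprocal of this bound. This holds for the classical and the modified algorithm. In the standard model of rounding errors, the order $\log^2 n$ is optimal for every fixed $K>1$. If the right singular vectors are uniformly random and the condition number is at most $1/(n^{O(1)}m\varepsilon)$, then for each $K$ the loss of orthogonality of the modified algorithm is, with high probability, at most $n^{O(1)}mK\varepsilon$. For this ensemble, and up to the dimension factor, this is the law that Hoffmann observed experimentally.

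## Introduction

Let $A=(a_1,\dots,a_n)$ be a real $m\times n$ matrix of rank $n\ge2$, with QR-factorization $A=QR$. The Gram–Schmidt algorithm obtains $q_j$ by removing from $a_j$ its components along $q_1,\dots,q_{j-1}$. We call this operation a *sweep*. The classical algorithm (CGS) removes the components simultaneously, and the modified algorithm (MGS) removes them in turn.

With rounding errors, one sweep may leave the vectors far from orthogonal [1]. Two sweeps suffice for numerically nonsingular matrices [7, 8], at twice the cost. The usual compromise is the $K$-criterion, introduced by Rutishauser [14] with $K=10$ and used by Daniel, Gragg, Kaufman, and Stewart [4] with $K=\sqrt2$. See [2] for a recent survey.

**Algorithm 1** (MGS2($K$) or CGS2($K$), according to the sweep used; $K\ge1$). For $j=1,\dots,n$:

1. Sweep $a_j$, obtaining coefficients $r^{(1)}$ and a remainder $w^{(1)}$.
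2. If $\|a_j\|\le K\|w^{(1)}\|$, *accept* the column: set $w=w^{(1)}$ and $r^{(2)}=0$.
3. Otherwise sweep $w^{(1)}$, obtaining coefficients $r^{(2)}$ and a remainder $w$.
4. Set $r_{jj}=\|w\|$, $q_j=w/r_{jj}$, and $(r_{kj})_{k<j}=r^{(1)}+r^{(2)}$.

Hoffmann [11] tested values of $K$ from $2$ to $10^{10}$ and found a loss of orthogonality proportional to $K\varepsilon$. Giraud and Langou [7] showed that this law is not general: on some matrices orthogonality is lost even with $K=1.05$. They proposed the stricter $L$-criterion, which compares $\|r^{(1)}\|_1$ with $\|w^{(1)}\|$, and proved it robust for MGS. Yet on all their standard test matrices, $K=\sqrt2$ was as accurate as the $L$-criterion and saved more work. The difference can be large. For a Gaussian matrix with $m=4n$, the ratio tested by the $K$-criterion stays below about $\sqrt{4/3}$, whereas the ratio tested by the $L$-criterion is of order $j/\sqrt m$.

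This paper asks why a criterion that can fail so badly usually works. The question resembles the one answered by Huang and Tikhomirov [12] for partial pivoting on Gaussian matrices. Here, however, the matrices of interest are ill-conditioned, so the singular values must be left arbitrary. Earlier probabilistic studies of orthogonalization treat Gaussian noise [13] or randomly chosen pairs of columns [6]. We know of no previous average-case analysis of the $K$-criterion.

In section 1, we reduce the error analysis to a growth factor defined by the exact $R$. In section 2, we show that a random column order makes this factor quasi-polynomial for fixed $K$, whatever the matrix (Theorem 2.1). In section 3, we construct matrices for which the order of the exponent is attained (Theorem 3.1). In section 4, we prove Hoffmann's law, up to a polynomial factor, for MGS2($K$) on numerically nonsingular matrices with random right singular vectors (Theorem 4.1).

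We use the standard model $\mathrm{fl}(x\,\mathrm{op}\,y)=(x\,\mathrm{op}\,y)(1+\xi)$ with $|\xi|\le\varepsilon$, and likewise for square roots. Rounding errors are not assumed to be random. Those of step $j$ may depend in any way on $a_1,\dots,a_j$, but not on later columns.

Computed factors carry an overbar. The norms $\|\cdot\|$ and $\|\cdot\|_F$ are the 2-norm and the Frobenius norm, and $\kappa$ is the condition number. For $A$ and $Q$, a subscript $j$ selects the first $j$ columns. For triangular and diagonal matrices, it selects the leading block of order $j$. In terms of the exact factor $R$, we write
$$\rho_j=r_{jj}>0,\qquad r_j=(r_{1j},\dots,r_{j-1,j})^T,\qquad K_j=\|a_j\|/\rho_j .$$
The letters $C$ and $c$, and the symbol $O(\cdot)$ in proofs, refer to absolute constants.

## 1. Reduction of the error analysis to a growth factor

**1.1. Errors in one sweep.** Let $U$ be the strictly upper triangular part of $\bar Q^T\bar Q$, with columns $u_j=\bar Q_{j-1}^T\bar q_j$. For a strictly upper triangular $X$, define
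$$F(X)=X\ \text{ for MGS},\qquad F(X)=X+X^T\ \text{ for CGS}.$$
Put $\eta=C_0m\sqrt n\,\varepsilon$, with $C_0$ large enough. Suppose that $n\eta$ is small and that $\|I-\bar Q_{j-1}^T\bar Q_{j-1}\|\le1/2$. Then a sweep applied to a vector $y$ returns $r$ and $y'$ such that
$$\|y-\bar Q_{j-1}r-y'\|\le\eta\|y\|,\qquad \|\bar Q_{j-1}^Ty'+F(U_{j-1})r\|\le\eta\|y\|. \tag{1.1}$$

For MGS, the $k$th projection subtracts a multiple of $\bar q_k$ with an error $O(\varepsilon\|y\|)$. It leaves a vector whose inner product with $\bar q_k$ is $O(m\varepsilon\|y\|)$; see [1] and [7, section 1.3]. Summing all the projections gives the first inequality. Summing those after the $k$th gives entry $k$ of the second.

For CGS, the standard bounds for matrix-vector products [10, Chapter 3] give
$$r=\bar Q_{j-1}^Ty+O(m\sqrt n\,\varepsilon\|y\|),\qquad y'=y-\bar Q_{j-1}r+O(n^{3/2}\varepsilon\|y\|).$$
We multiply the second relation by $\bar Q_{j-1}^T$ and use $\|\bar q_k\|^2=1+O(m\varepsilon)$.

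In both algorithms the test is evaluated with relative error at most $\eta$, the diagonal of $I-\bar Q_j^T\bar Q_j$ has Frobenius norm at most $\eta$, and
$$\big\|\,\|w\|\bar q_j-w\big\|\le\eta\|w\|,\qquad \Big\|a_j-\sum_{k\le j}\bar q_k\bar r_{kj}\Big\|\le\eta\|a_j\|. \tag{1.2}$$
These bounds absorb an initial rounding of $a_j$. They are all that we use about the arithmetic, and they are invariant under column scaling.

**1.2. Definition of the growth factor.** Assume $\|a_j\|\le1$ for all $j$. Choose weights
$$1\ge d_1\ge\dots\ge d_n,\qquad |r_{kj}|\le d_k\quad(k\le j). \tag{1.3}$$
The choice $d_k=1$ is always allowed, and it is the only one we allow for CGS. Let $D=\mathrm{diag}(d_k)$, $T=D^{-1}R$, and $t_j=D_{j-1}^{-1}r_j$. Define
$$S=\{j:K_j\le K/2\}\ \cup\ \{j:K_j\le2K\text{ and column }j\text{ is accepted}\}. \tag{1.4}$$

Given a strictly upper triangular $\Delta$ with columns $\delta_j\in\mathbb R^{j-1}$, define a strictly upper triangular $X$ column by column:
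$$x_j=\begin{cases}\delta_j-F(X_{j-1})\,t_j/t_{jj},& j\in S,\\ \delta_j,& j\notin S.\end{cases} \tag{1.5}$$
The *growth factor* is $g=\max_{\Delta\ne0}\|X\|_F/\|\Delta\|_F\ge1$.

For MGS, (1.5) reads $XM=\Delta$. Here $M$ is unit upper triangular, with off-diagonal entries $t_{kj}/t_{jj}$ in the columns $j\in S$ and zeros in the others. When $D=I$, it is the exact-arithmetic counterpart of the matrix that the $L$-criterion keeps diagonally dominant in [7]. For the bidiagonal counterexamples of that paper, $g$ is exponential in $n$.

**Theorem 1.1.** *Let $\Gamma\ge g$ satisfy $\Gamma\ge g/t_{jj}$ for all $j\in S$. Let $d_S=\min_{j\in S}d_j$, with $d_S=1$ if $S$ is empty. If*
$$Cn^2\Gamma^2\eta\,\|R^{-1}\|\le1, \tag{1.6}$$
*then Algorithm 1 runs to completion, it accepts exactly the columns in $S$, and*
$$\|I-\bar Q^T\bar Q\|\le C\sqrt n\,\Gamma\eta/d_S .$$

The weights will let us keep $K$ out of condition (1.6) in section 4.

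**1.3. The induction hypothesis.** Put
$$\chi=\|R^{-1}\|,\qquad f=C_1\sqrt n\,\Gamma\eta,\qquad\theta=\chi f,$$
where $C_1\ge1$ is fixed in section 1.6. The implied constants below do not depend on $C_1$. By (1.6), $n^{3/2}\Gamma\theta\le C_1/C$, which is as small as we wish. Since $d_j\ge\rho_j\ge1/\chi$, we have
$$\sqrt n\,\eta\le f\le\theta\rho_j . \tag{1.7}$$

Assume that $j-1$ steps have been completed and that $\|U_{j-1}D_{j-1}\|_F\le f$. Until section 1.6 we omit the subscript $j-1$ on matrices and write $F=F(U)$. Then
$$\|FD\|_F=O(f),\qquad\|F\|_F=O(\theta),\qquad\|I-\bar Q^T\bar Q\|_F=O(\theta).$$

By (1.2), $\bar Q\bar R=A+E$ with $\|E\|_F\le\sqrt n\,\eta$. The matrix $W=\bar RR^{-1}$ is upper triangular with positive diagonal, and
$$\bar QW=Q+ER^{-1},\qquad\|ER^{-1}\|_F\le\theta. \tag{1.8}$$
Hence $\|W^TW-I\|_F=O(\theta)$. Each entry of $W-I$ is bounded in modulus by the corresponding entry of $W-W^{-T}=W^{-T}(W^TW-I)$. Thus $\|W-I\|_F=O(\theta)$.

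Because the weights decrease, we also have $\|D^{-1}WD-I\|_F=O(\theta)$. As $\|t_j\|\le\sqrt n$, it follows that
$$FWr_j=FDt_j+O(\sqrt n\,\theta f)=O(\sqrt n\,f). \tag{1.9}$$

**1.4. The first sweep.** The vector $-R^{-1}r_j/\rho_j$ is part of a column of the inverse of the full triangular factor. Therefore $\|ER^{-1}r_j\|\le\theta\rho_j$. Put $e=Wr_j-r^{(1)}$. From $a_j=Qr_j+\rho_jq_j$, together with (1.1), (1.7), and (1.8), we get
$$w^{(1)}=\bar Qe+\rho_jq_j+O(\theta\rho_j).$$
By (1.8), $\bar Q^Tq_j=O(\theta)$. The second inequality of (1.1) then gives
$$(\bar Q^T\bar Q-F)e=-FWr_j+O(\theta\rho_j).$$
Using (1.9) and (1.7), we obtain
$$e=O(\sqrt n\,\theta\rho_j),\qquad\bar Q^Tw^{(1)}=O(\sqrt n\,\theta\rho_j),\qquad\|w^{(1)}\|=\rho_j\big(1+O(\sqrt n\,\theta)\big). \tag{1.10}$$
The ratio tested by the algorithm is thus within a factor 2 of $K_j$. By (1.4), the column is accepted if and only if $j\in S$.

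**1.5. The new column of $U$.** Suppose that $j\in S$. By (1.1) and (1.2),
$$\|w^{(1)}\|\,u_j=-FWr_j+Fe+O(\eta).$$
Here $\|Fe\|\le\|FD\|\,\|e\|/d_j=O(\sqrt n\,\theta f)$. The right-hand side is $O(\sqrt n f)$, so replacing $\|w^{(1)}\|$ by $\rho_j$ introduces an error $O(n\theta f)$. With (1.9), this gives
$$d_ju_j=-FDt_j/t_{jj}+O(\eta+n\theta f)/t_{jj}. \tag{1.11}$$

Suppose now that $j\notin S$. Applying (1.1) to the second sweep gives
$$(\bar Q^T\bar Q-F)r^{(2)}=\bar Q^Tw^{(1)}+O(\eta\rho_j).$$
By (1.10), $r^{(2)}=O(\sqrt n\,\theta\rho_j)$, and so $\|w\|\ge\rho_j/2$. Since $d_j\|F\|\le\|FD\|$, relations (1.1) and (1.2) yield
$$u_j=O(\eta+\sqrt n\,\theta\|F\|),\qquad d_ju_j=O(\eta+\sqrt n\,\theta f). \tag{1.12}$$

**1.6. End of the proof of Theorem 1.1.** For both algorithms $F(U)D=F(UD)$. By (1.11) and (1.12), the matrix $U_jD_j$ satisfies the first $j$ equations of (1.5), with the error terms as the $\delta_k$. Completing $\Delta$ with zero columns, we get
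$$\|U_jD_j\|_F\le C_2\sqrt n\,\Gamma(\eta+n\theta f),$$
where $C_2\ge1$ is absolute. Take $C_1=2C_2$, and then take $C$ so large that $C_2n^{3/2}\Gamma\theta\le1/2$. The right-hand side is at most $f$, which completes the induction.

The accepted columns contribute at most $f/d_S$ to $\|U\|_F$. By (1.12), the others contribute $O(\sqrt n\,\eta+n\theta\|U\|_F)$. As $n\theta$ is small, $\|U\|_F=O(f/d_S)$. ∎

## 2. Columns taken in random order

**2.1. Statement and notation.**

**Theorem 2.1.** *Let $B$ be any $m\times n$ matrix of rank $n$, let $K\ge1$ and $0<\delta<1$, and put*
$$\Gamma_*=\exp\Big(CK^2\big[\log n\,\log(Kn)+\log(1/\delta)\big]\Big).$$
*Assume that $\Gamma_*m\varepsilon\,\kappa(B)\le1$. Then, for all but a fraction $\delta$ of the $n!$ orders of the columns of $B$, MGS2($K$) gives*
$$\|I-\bar Q^T\bar Q\|\le\Gamma_*m\varepsilon .$$
*The same holds for CGS2($K$).*

For fixed $K$, we may take $\delta=n^{-\log n}$ and still have $\Gamma_*=e^{O(\log^2n)}$.

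The following notation also serves in section 4. Write $A=BV$, where $V=(v_1,\dots,v_n)$ is uniformly distributed either on the permutation matrices or on the orthogonal group. Let $\mathcal F_j$ be the $\sigma$-field generated by $v_1,\dots,v_j$. The event $\{j\in S\}$ belongs to $\mathcal F_j$. Let $P_j$ be the projector onto the orthogonal complement of $v_1,\dots,v_{j-1}$, and let $p_j=n-j+1$. In both cases,
$$\mathbb E[v_jv_j^T\mid\mathcal F_{j-1}]=P_j/p_j. \tag{2.1}$$

Define the $\mathcal F_{j-1}$-measurable quantities
$$B^{(j)}=(I-Q_{j-1}Q_{j-1}^T)B,\qquad G_j=B^{(j)T}B^{(j)},\qquad s_j=\|G_j\|,\qquad\tau_j=\operatorname{tr}G_j.$$
Then $G_j=P_jG_jP_j$, and
$$\rho_j^2=v_j^TG_jv_j,\qquad B^Tq_j=G_jv_j/\rho_j,\qquad G_{j+1}=G_j-G_jv_jv_j^TG_j/\rho_j^2. \tag{2.2}$$
In particular, $s_j$ and $\tau_j$ are nonincreasing.

**2.2. Propagation of a single error.** For $i<k$, let $X^{ik}$ be the solution of (1.5) when $D=I$ and $\Delta$ has a single nonzero entry, equal to 1, at position $(i,k)$. For $D=I$, linearity gives
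$$g^2\le\sum_{i<k}\|X^{ik}\|_F^2. \tag{2.3}$$

The set $S$ depends on $V$ in a complicated way. We therefore measure $X^{ik}$ in a norm whose increase can be bounded whichever decision is taken. Fix $\mu>0$ and an index $j_1\le k$, with $j_1=1$ for CGS. For $j\ge k$, set
$$H=B^{(j_1)}B^{(j_1)T}+\mu^2I,\qquad Y_j=Q_jF(X^{ik}_j)Q_j^T,\qquad\Phi_j=\|H^\beta Y_jH^{1/2}\|_F^2,$$
where $\beta=0$ for MGS and $\beta=1/2$ for CGS. Since $\kappa(H)\le1+s_{j_1}/\mu^2$,
$$\|X_j^{ik}\|_F^2\le(1+s_{j_1}/\mu^2)^2\,\Phi_j/\Phi_k. \tag{2.4}$$

**Lemma 2.2.** *Let $j>k$. If $j\notin S$, then $\Phi_j=\Phi_{j-1}$. There is an $\mathcal F_{j-1}$-measurable positive semidefinite matrix $\Xi_j$, of trace at most 1, such that if $j\in S$ and $s_j\ge\mu^2$, then*
$$\Phi_j\le\Phi_{j-1}\Big(1+8s_j\,\frac{v_j^T\Xi_jv_j}{\rho_j^2}\Big).$$

*Proof.* If $j\notin S$, then $Y_j=Y_{j-1}$. For $j\in S$, write $Y=Y_{j-1}$ and omit the subscript $j$ on $a,q,v,\rho,s,G$. Put
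$$Z=H^\beta YH^{1/2},\qquad y=H^\beta Ya/\rho,\qquad h=H^{1/2}q.$$
Step $j$ replaces $Z$ by $Z-yh^T$ for MGS, and by $Z-yh^T-hy^T$ for CGS, where $Z$ is symmetric. Thus $\Phi_j-\Phi_{j-1}$ is at most $2$ times (for MGS) or $4$ times (for CGS) the quantity $\|y\|^2\|h\|^2-y^TZh$.

Let $\Psi=B^{(j_1)T}Y^TH^{2\beta}YB^{(j_1)}$. This matrix is positive semidefinite, with trace at most $\Phi_{j-1}$. We have $Yq=0$, $YB=YB^{(j_1)}$, and $B^{(j_1)T}q=B^Tq$. So (2.2) gives
$$\|y\|^2=\frac{v^T\Psi v}{\rho^2},\qquad y^TZh=\frac{v^T\Psi Gv}{\rho^2},\qquad\|h\|^2=\frac{\|Gv\|^2}{\rho^2}+\mu^2\le2s.$$
With $J=I-G/(2s)$, which has norm at most 1, we obtain
$$\|y\|^2\|h\|^2-y^TZh\le\frac{2s\,v^T\Psi Jv}{\rho^2}\le\frac{s\,v^T(\Psi+J\Psi J)v}{\rho^2}.$$
Take $\Xi_j=(\Psi+J\Psi J)/(2\Phi_{j-1})$. ∎

**2.3. Decay of the trailing matrix.** In the rest of section 2, $V$ is a random permutation and the columns of $B$ are scaled to unit length. After this scaling, $\|R^{-1}\|$ is at most the original $\kappa(B)$. Take $D=I$, $j_1=1$, and $\mu=1/(2K)$, and define
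$$\Lambda=\sum_{j:\ s_j\ge\mu^2}s_j/p_j .$$

**Lemma 2.3.** *With probability at least $1-\delta/2$,*
$$\Lambda\le1+e\big[\lceil\log n\rceil\log(4K^2n)+\log(2/\delta)\big].$$

*Proof.* As in the analysis of randomly pivoted Cholesky [3], we follow the expected decrease of a Schur complement. Here we measure it by the trace of the power $\ell=\lceil\log n\rceil$.

Let $y=G_j^{1/2}v_j/\rho_j$, which is a unit vector. By (2.2), the nonzero eigenvalues of $G_{j+1}$ are those of the compression of $G_j$ to $y^\perp$. Jensen's inequality, applied in an eigenbasis of this compression, gives
$$\operatorname{tr}G_{j+1}^\ell\le\operatorname{tr}G_j^\ell-y^TG_j^\ell y\le\operatorname{tr}G_j^\ell-v_j^TG_j^{\ell+1}v_j,$$
where we used $\rho_j\le1$. By Hölder's inequality,
$$\operatorname{tr}G_j^{\ell+1}\ge n^{-1/\ell}(\operatorname{tr}G_j^\ell)^{1+1/\ell}\ge e^{-1}s_j\operatorname{tr}G_j^\ell .$$
With (2.1), this shows that
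$$\operatorname{tr}G_j^\ell\,\exp\Big(e^{-1}\sum_{i<j}s_i/p_i\Big)$$
is a nonnegative supermartingale. Its initial value is at most $n^\ell$. By the maximal inequality, it stays below $2n^\ell/\delta$ with probability at least $1-\delta/2$.

Apply this bound at the last index $j$ with $s_j\ge\mu^2$, where $\operatorname{tr}G_j^\ell\ge\mu^{2\ell}$. This controls all the terms of $\Lambda$ but the last, and the last is at most 1 because $s_j\le\tau_j\le p_j$. ∎

**2.4. End of the proof of Theorem 2.1.** If $j\in S$, then $s_j\ge\rho_j^2\ge\mu^2$. By Lemma 2.2 and (2.1),
$$\mathbb E[\Phi_j\mid\mathcal F_{j-1}]\le\Phi_{j-1}\Big(1+32K^2\frac{s_j}{p_j}\mathbf 1_{\{s_j\ge\mu^2\}}\Big).$$
Hence $\mathbb E[e^{-32K^2\Lambda}\Phi_n/\Phi_k]\le1$ for each pair $(i,k)$. Since $s_1\le n$, relations (2.3) and (2.4) and Markov's inequality give
$$g^2\le25K^4n^4\delta^{-1}e^{32K^2\Lambda}$$
with probability at least $1-\delta/2$. Combine this with Lemma 2.3, and apply Theorem 1.1 with $\Gamma=2Kg$ and $d_S=1$. Both (1.6) and the stated bound follow when the constant in $\Gamma_*$ is large enough. ∎

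## 3. Necessity of the exponent $\log^2n$

One might expect a random order to give polynomial growth. This is false, even for $K$ very close to 1.

**Theorem 3.1.** *There is a constant $c>0$ such that, for every sufficiently large $n$ and every $K\ge1+n^{-c}$, some full-rank matrix $B$ with $n$ columns and at most $2n$ rows has the following property. For all sufficiently small $\varepsilon$ and all but a fraction $n^{-c}$ of the column orders, a single rounding error of relative size $\varepsilon$, all other operations being exact, makes MGS2($K$) and CGS2($K$) give*
$$\|I-\bar Q^T\bar Q\|\ge e^{c\log^2n}\,\varepsilon .$$

This is a statement about the standard model, and not about the errors of a particular machine. We look for a matrix with two properties.

*Property 1.* Its columns are copies of independent vectors whose dual basis is very large.

*Property 2.* In a typical order, the first copy of each vector is accepted.

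**3.1. The counterexample matrix.** Let $k$ be the largest integer with $2\cdot2^{48k}\le n$, and put $b=2^k$ and $N=b^8$. Take orthonormal vectors $z_*,z_0,\dots,z_k$ and $e_{\ell,i}$, where $1\le\ell\le k$ and $1\le i\le N$. The matrix $B_0$ has the following $n$ columns.

| Vector | Number of copies |
|---|---|
| $c_{\ell,i}=e_{\ell,i}-(b^2/N)\,z_{\ell-1}$ | $8^{k-\ell}$ |
| $h_\ell=\sum_ie_{\ell,i}-b\,z_\ell$, for $1\le\ell\le k$ | $N^3$ |
| $h_0=z_0+z_*/b$ | $N^5$ |
| $z_*$ | all the remaining columns, at least $N^6$ |

Suppose that $y$ is orthogonal to all these vectors except possibly $h_0$. Then $y^Tz_0=y^Th_0$ and $y^Te_{\ell,i}=(b^2/N)\,y^Tz_{\ell-1}$, so that $y^Tz_\ell=b\,y^Tz_{\ell-1}$. Thus the distinct columns form a basis, and
$$\|y\|\ge b^k\,|y^Th_0|. \tag{3.1}$$
This is Property 1.

**3.2. The typical order.** Generate the random order by giving each column an independent exponential arrival time of mean 1. There are at most $N^2$ columns of the first kind, $N^4$ of the first two kinds, and $2N^5$ of the first three. So, except with probability $O(k/N)$, the vectors first appear in this order: $z_*$, then $h_0$, then all the other $h_\ell$, and then the $c_{\ell,i}$.

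For $\ell<k$, consider the time $2\log N/8^{k-\ell}$. All the $c_{\ell,i}$ have appeared by then, except with probability at most $1/N$. Each $c_{\ell+1,i}$ is still missing with probability $N^{-1/4}$, independently of the others. The number missing has mean $b^6$. By Chebyshev's inequality, it is at least $b^4$ except with probability $O(b^{-6})$.

Call an order *typical* if all these events occur. The other orders form a fraction $O(kb^{-6})\le n^{-c}$.

**3.3. Acceptance of the first copies.** Fix a typical order. The first copy of $h_0$ has $K_j=\sqrt{1+b^{-2}}$. The first copies of $z_*$ and of $h_1,\dots,h_k$ have $K_j=1$.

When $c_{\ell,i}$ first appears, with $\ell<k$, let $\mathcal M$ index the vectors $c_{\ell+1,i'}$ that are still missing. Then $|\mathcal M|\ge b^4$. Put
$$y=e_{\ell,i}+\frac1b\Big(z_\ell+\frac{b^2}{N}\sum_{i'=1}^Ne_{\ell+1,i'}-\frac{b^2}{|\mathcal M|}\sum_{i'\in\mathcal M}e_{\ell+1,i'}\Big).$$
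For $\ell=k$, omit the two sums. Substitution shows that $y$ is orthogonal to every earlier column, that $y^Tc_{\ell,i}=1$, and that $\|y\|^2\le1+2b^{-2}$. Hence $\rho_j\ge1/\|y\|$, and
$$K_j\le\|c_{\ell,i}\|\,\|y\|\le1+2b^{-2}<K .$$
This is Property 2.

To obtain full rank, let $B=\begin{pmatrix}B_0\\ \zeta I_n\end{pmatrix}$. Every repeated copy has $\rho_j\le\sqrt2\,\zeta$. For a first copy, the least squares residual tends, as $\zeta\to0$, to the corresponding residual for $B_0$. So, for small $\zeta$, exact arithmetic accepts precisely the set $S$ of first copies, and every test is strict. Moreover, the principal submatrix $R_{SS}$ tends to the triangular factor of the matrix of distinct columns of $B_0$.

**3.4. The effect of one error.** Let $j_0$ be the position of the first copy of $h_0$. In the first sweep of that column, compute the first coefficient as $r_{1j_0}(1+\varepsilon)$. Perform every other operation exactly. For small $\varepsilon$ the decisions are unchanged, and all quantities are smooth functions of $\varepsilon$.

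Write $u_{1j}=\varepsilon\xi_j+O(\varepsilon^2)$, with $\xi_1=0$. Then $\xi_j=0$ for $j<j_0$, and $\rho_{j_0}\xi_{j_0}=-r_{1j_0}$. Later sweeps satisfy (1.1) with $\eta=0$, and the first row of $F(U)$ is the same for both algorithms. For $j\notin S$ we have $r^{(2)}=O(\varepsilon)$, and hence $\xi_j=0$. For $j\in S$ with $j>j_0$ we get $\rho_j\xi_j=-\sum_{l<j}\xi_lr_{lj}$.

The vector $y=\sum_{j\in S}\xi_jq_j$ is therefore orthogonal to all accepted columns except $a_{j_0}$, and $y^Ta_{j_0}=-r_{1j_0}$. As $\zeta\to0$, this inner product tends to $-1/b$. By (3.1), the limit of $\|\xi\|=\|y\|$ is at least $b^{k-1}$.

There are finitely many orders. We can thus choose $\zeta$, and then a bound on $\varepsilon$, so that every typical order gives
$$\|I-\bar Q^T\bar Q\|\ge\tfrac12\,2^{k(k-1)}\varepsilon .$$
Since $k=\frac1{48}\log_2n+O(1)$, Theorem 3.1 follows. ∎

## 4. Hoffmann's law for random right singular vectors

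**4.1. Statement.** Test matrices with prescribed singular values are commonly generated with uniformly random orthogonal factors [15]. For such matrices the bounds become polynomial, and for MGS they are linear in $K$.

**Theorem 4.1.** *Let $B$ be any $m\times n$ matrix of rank $n$, and let $A=BV$ with $V$ uniformly distributed on the orthogonal group. Let $K\ge1$ and $0<\delta<1$.*

(i) *If $(n/\delta)^Cm\varepsilon\,\kappa(B)\le1$, then with probability at least $1-\delta$, MGS2($K$) gives*
$$\|I-\bar Q^T\bar Q\|\le(n/\delta)^C\,mK\varepsilon .$$

(ii) *If $(Kn/\delta)^Cm\varepsilon\,\kappa(B)\le1$, then with probability at least $1-\delta$, CGS2($K$) gives*
$$\|I-\bar Q^T\bar Q\|\le(Kn/\delta)^C\,m\varepsilon .$$

The condition in (i) does not involve $K$, and the bound does not involve $\kappa(B)$. The factor $K$ is what a single accepted column can cost. Indeed, after exact earlier steps, multiplying its coefficients by $1+\varepsilon$ gives $\|u_j\|=\varepsilon\sqrt{K_j^2-1}+O(\varepsilon^2)$.

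We may assume that $B$ has orthogonal columns, with norms $1=\sigma_1\ge\dots\ge\sigma_n$. We keep the notation of section 2.1. Since $B-B^{(j)}$ has rank at most $j-1$, we always have $s_j\ge\sigma_j^2$.

**4.2. Three ranges of columns.** The estimates (4.1) below are of the kind used for randomized rank-revealing factorizations in [5]. Put $\omega=\delta/(6n^3)$. Let $\mathcal E$ be the event that every leading square block of $V$ has smallest singular value at least $\omega$, and that every entry in the first row of $V$ has modulus at least $\omega$.

If $v$ is uniform on the unit sphere of a space of dimension at most $n$, and $y$ is a unit vector of that space, then $\Pr(|y^Tv|\le x)\le x\sqrt n$. Consider the leading block of order $k$, and condition on all but one of $v_1,\dots,v_k$. Take for $y$ a unit normal to the corresponding $k-1$ columns of the block, padded with zeros. The remaining column of the block is within $\omega\sqrt k$ of the span of the others with probability at most $n\omega$. If no column is that close, the smallest singular value is at least $\omega$. A union bound gives $\Pr(\mathcal E)\ge1-2n^3\omega=1-\delta/3$.

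On $\mathcal E$, for every $j$,
$$\omega\le\|a_j\|\le1,\qquad\rho_j\ge\sigma_{\min}(A_j)\ge\omega\sigma_j,\qquad\sqrt{s_j}\le\sigma_j/\omega. \tag{4.1}$$
The lower bounds follow by keeping only the first row, or the first $j$ rows, of $\mathrm{diag}(\sigma_i)V$. For the last bound, split the first $j-1$ columns of $V$ into a square upper block $V'$ and a lower block $V''$. Then
$$\|B^{(j)}\|\le\big\|B-A_{j-1}V'^{-1}(I\ \ 0)\big\|\le\sigma_j\big\|(-V''V'^{-1}\ \ I)\big\|=\sigma_j\|V'^{-1}\|.$$

It follows that $\omega^2/\sigma_j\le K_j\le1/(\omega\sigma_j)$. We split the indices into three consecutive, nonrandom, possibly empty intervals:
$$I_1=\Big\{j:\sigma_j\ge\frac2{\omega K}\Big\},\qquad I_2=\Big\{j:\frac{\omega^2}{2K}\le\sigma_j<\frac2{\omega K}\Big\},\qquad I_3=\Big\{j:\sigma_j<\frac{\omega^2}{2K}\Big\}.$$
On $\mathcal E$, the set $S$ contains $I_1$ and is disjoint from $I_3$. The interval $I_2$ may be long, and we have no control over the decisions taken there. However, its singular values vary by a factor that does not depend on $K$. The next lemma shows that this is enough.

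**Lemma 4.2.** *Fix $j_1\le j_2$, with $j_1=1$ for CGS. With probability at least $1-2\delta/3$, all pairs $i<k$ with $j_1\le k\le j_2$ satisfy*
$$\|X^{ik}_{j_2}\|_F\le\Big(\frac{n\,s_{j_1}}{\delta\,\sigma_{j_2}^2}\Big)^C.$$

We prove it in sections 4.3 and 4.4. The relevant quantity is the stable rank $\nu_j=\tau_j/s_j\ge1$ of $B^{(j)}$. Put
$$\Theta=\sum_{j=j_1}^{j_2}1/\nu_j .$$

**4.3. Bound for one step.** Use Lemma 2.2 with $\mu=\sigma_{j_2}$, so that $s_j\ge\mu^2$ for $j\le j_2$. Given $\mathcal F_{j-1}$, write $v_j=\gamma/\|\gamma\|$, where $\gamma$ is a standard Gaussian vector in the range of $P_j$. Then $\Phi_j\le\Phi_{j-1}(1+8\xi)$, where
$$\xi=\frac{\gamma^T\Xi_j\gamma}{\gamma^TG_j\gamma/s_j}.$$

The numerator has second moment at most 3. Let $\lambda_i\in[0,1]$ be the eigenvalues of $G_j/s_j$. By concavity of the logarithm, for $x\ge0$,
$$\mathbb E\,e^{-x\gamma^TG_j\gamma/s_j}=\prod_i(1+2x\lambda_i)^{-1/2}\le(1+2x)^{-\nu_j/2}.$$
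Integrating against powers of $x$ shows that the negative moments of the denominator are at most those of a $\chi^2$ variable with $\nu_j$ degrees of freedom.

If $\nu_j\ge8$, the Cauchy–Schwarz inequality gives
$$\mathbb E\xi\le\sqrt{\frac3{(\nu_j-2)(\nu_j-4)}}\le\frac3{\nu_j}.$$
If $\nu_j<8$, it gives $\mathbb E\xi^{1/8}=O(1)$, because $\mathbb E(\chi_1^2)^{-1/4}$ is finite. In both cases,
$$\mathbb E[\Phi_j^{1/8}\mid\mathcal F_{j-1}]\le\Phi_{j-1}^{1/8}(1+C_3/\nu_j).$$
By Markov's inequality and a union bound, with probability at least $1-\delta/3$ all the pairs $(i,k)$ satisfy
$$(\Phi_{j_2}/\Phi_k)^{1/8}\le3n^2\delta^{-1}e^{C_3\Theta}. \tag{4.2}$$

**4.4. Bound for $\Theta$.** We use the following result of Halko, Martinsson, and Tropp. Let $Z$ be a fixed matrix with at least $\ell\ge5$ rows and columns. Let $\Omega$ be a standard Gaussian matrix with $\ell$ columns, and let $\Pi$ project onto the range of $Z\Omega$. Then
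$$\mathbb E\|(I-\Pi)Z\|\le9\|Z\|_F/\sqrt\ell. \tag{4.3}$$
This follows from [9, Theorem 10.6] with target rank $\lfloor(\ell-1)/2\rfloor$.

Divide $\{j_1,\dots,j_2\}$ into consecutive windows. If a window starts at $j$, put $\ell=\lceil648\nu_j\rceil$. The window ends just before the first index $j'>j$ for which
$$j'=j+\ell,\qquad\text{or}\qquad\tau_{j'}\le\tau_j/2,\qquad\text{or}\qquad j'=j_2+1.$$
Inside the window $1/\nu_i\le2/\nu_j$. Each window therefore contributes $O(1)$ to $\Theta$.

Call the window *successful* if $j'=j_2+1$ or $s_{j'}\tau_{j'}\le s_j\tau_j/2$. A failure requires $j+\ell\le j_2$ and $s_{j+\ell}>s_j/2$. Given $\mathcal F_{j-1}$, the vectors $v_j,\dots,v_{j+\ell-1}$ span a uniformly random subspace of the range of $P_j$. Apply (4.3) to the restriction of $B^{(j)}$ to that range. The conditional probability of failure is at most $9\sqrt{2\nu_j/\ell}\le1/2$.

The product $s_j\tau_j$ is nonincreasing. It starts at no more than $ns_{j_1}^2$, and it is at least $\sigma_{j_2}^4$ for $j\le j_2$. So the number of successes is at most
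$$N_0=1+\log_2\big(ns_{j_1}^2/\sigma_{j_2}^4\big).$$
If $N$ windows have been completed, $N'$ of them successfully, then $(4/3)^N2^{-N'}$ is a supermartingale. Hence, with probability at least $1-\delta/3$, the total number of windows satisfies $(4/3)^N\le3\cdot2^{N_0}/\delta$. In that case
$$\Theta=O\Big(\log\frac{n\,s_{j_1}}{\delta\,\sigma_{j_2}^2}\Big).$$
Together with (4.2) and (2.4), this proves Lemma 4.2. ∎

**4.5. End of the proof for MGS.** Apply Lemma 4.2 to the interval $I_2$, if it is nonempty. With probability at least $1-\delta$, its conclusion and $\mathcal E$ both hold. By (4.1),
$$s_{j_1}/\sigma_{j_2}^2\le16\,\omega^{-8},$$
so that $K$ has cancelled.

Choose $d_j=\min(1,\sigma_j/\omega)$. These weights satisfy (1.3), because $|r_{kj}|\le\sqrt{s_k}$, and they give $\omega^2\le t_{jj}\le1$. Consider the matrix $M$ of section 1.2. Its first row and column play no role, and we delete them. Then $g\le\|M^{-1}\|$, and the entries of $M$ have modulus at most $\omega^{-2}$. Partition $M$ according to $I_1$, $I_2$, and $I_3$.

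1. On $I_1$ all columns belong to $S$. The inverse of this diagonal block has entries $t_{ll}(R^{-1})_{lj}d_j$. They are bounded by $d_j/\sigma_{\min}(A_j)\le\omega^{-2}$.
2. On $I_2$, entry $(k,j)$ of the inverse of the diagonal block is $d_j/d_k\le1$ times entry $(1,j)$ of $X^{1k}$. By Lemma 4.2, it is bounded by $(n/\delta)^{O(1)}$.
3. On $I_3$ the diagonal block is the identity.

There are only three blocks, so block back substitution gives $g\le(n/\delta)^{O(1)}$. For $j\in S$ we have $d_j\ge\rho_j\ge\|a_j\|/(2K)\ge\omega/(2K)$. Since $\|R^{-1}\|=\kappa(B)$, Theorem 1.1 with $\Gamma=g/\omega^2$ and $d_S\ge\omega/(2K)$ proves (i).

**4.6. The case of CGS.** Take $D=I$ and apply Lemma 4.2 to $I_1\cup I_2$. Here $s_{j_1}=1$ and $\sigma_{j_2}\ge\omega^2/(2K)$. On $\mathcal E$ no later column belongs to $S$, so errors are not propagated beyond $j_2$. By (2.3), $g\le(Kn/\delta)^{O(1)}$ with probability at least $1-\delta$. Theorem 1.1 with $\Gamma=2Kg/\omega$ and $d_S=1$ proves (ii). ∎

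## Conclusion

The experiments of Hoffmann and the counterexamples of Giraud and Langou describe different regimes of the same algorithm. In an adverse column order, the $K$-criterion can amplify rounding errors exponentially. For fixed $K>1$, the amplification in a typical column order is $e^{O(\log^2n)}$ for every matrix, and it is $e^{\Omega(\log^2n)}$ for some. With random right singular vectors it is polynomial with high probability, and for MGS the bound on the loss of orthogonality is linear in $K$. The upper bounds on the loss of orthogonality require the nonsingularity conditions stated in Theorems 2.1 and 4.1.

Our constants are large, so the theorems give orders of growth and do not certify a computation of a given size. We have not determined the best dependence on $K$ in Theorem 2.1, or the best power of $n$ in Theorem 4.1. The theorems do not cover the Arnoldi process, in which the columns cannot be permuted. When a guarantee is needed for a prescribed order, a robust test such as the $L$-criterion for MGS is still required.
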